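# Unbiased Estimation for Linear Regression When n < v: Arbitrary Graphs and the Generic Completion Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The graphical least squares estimator (GLSE) of Aldahmani and Dai is unbiased for $v$ regression coefficients when the covariates follow a known decomposable graph, have linear conditional means, and are observed more times than the size of every clique. We remove decomposability for Gaussian covariates with a known graph and unknown covariance. The required sample size $n$ is governed by the generic completion rank $r$ of the graph. If $n<r$ and the errors are normal, no unbiased estimator exists. If $n>r$, an extension of the GLSE is unbiased conditionally on the sufficient statistic of the covariates. It is unconditionally unbiased, with finite variance, if $n\ge(1+\varepsilon)r+\exp(C_\varepsilon\sqrt{\log v})$, for any $\varepsilon>0$. With normal errors, the smallest sample size that permits unbiased estimation is therefore $(1+o(1))r$ along every sequence of graphs with $\log r/\sqrt{\log v}\to\infty$.

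**Keywords:** graphical model, unbiased estimation, generic completion rank, smallest singular value

## 1. Introduction

Let $\mathbf x$ be an $n\times v$ matrix of covariates with independent and identically distributed (i.i.d.) rows, where $v\ge2$, and let

$$\boldsymbol y=\mathbf x\boldsymbol\beta+\boldsymbol\epsilon. \tag{1}$$

The errors are i.i.d. and independent of $\mathbf x$, with mean $0$ and variance $\sigma^2\in(0,\infty)$. The vector $\boldsymbol\beta\in\mathbb R^v$ need not be sparse.

When $n<v$, ridge regression (Hoerl & Kennard, 1970) and the LASSO (Tibshirani, 1996) are biased. Aldahmani and Dai (2015, Theorem 1 and Proposition 1) showed that conditional independence among the covariates can restore unbiasedness. Their GLSE needs a decomposable graph, linear conditional means, and $n$ larger than every clique. Aldahmani et al. (2019) developed a hybrid version that is unbiased for a subset of the coefficients. For the concentration matrix, Wiesel et al. (2010) found the minimum variance unbiased estimator, again in decomposable models. Any graph can be made decomposable by adding edges, but this may create large cliques, and it does not show how many observations are really needed.

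This paper studies that question for Gaussian covariates on an arbitrary known graph. The answer involves the generic completion rank $r$. Uhler (2012) introduced this number to bound the sample size at which the maximum likelihood estimator exists, and Gross and Sullivant (2018) connected it with rigidity theory. We prove that $n\ge r$ is necessary for unbiasedness under normal errors, and that $n>r$ suffices for conditional unbiasedness. Our main result, Theorem 2, gives unconditional unbiasedness and finite variance from $(1+\varepsilon)r+v^{o(1)}$ observations. Its proof rests on a bound for the negative moments of the smallest singular value of a structured random matrix.

Section 2.1 fixes notation. Section 2.2 defines the estimator and proves the theorems, and Section 2.3 considers an unknown graph. Section 3 gives explicit sample sizes and examples, and Section 4 discusses what remains open.

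## 2. Method

### 2.1 Notations

#### 2.1.1 Graphs

Let $G=(V,\mathcal E)$ be an undirected graph on $V=\{1,\dots,v\}$. For cliques, separators and decomposability, see Lauritzen (1996). Let $\mathcal L$ be the space of symmetric $v\times v$ matrices whose off-diagonal entries vanish outside $\mathcal E$. Its dimension is

$$m=v+|\mathcal E|\le v^2.$$

For an $n\times v$ matrix $\mathbf x$, define

$$R_{\mathbf x}:\mathcal L\to\mathbb R^{n\times v},\qquad R_{\mathbf x}W=\mathbf xW.$$

The *generic completion rank* $r=r(G)$ is the least $n$ for which $R_{\mathbf x}$ is injective for some $\mathbf x$ (Blekherman & Sinn, 2019, Proposition 1.2). Injectivity is the nonvanishing of a polynomial, so for $n\ge r$ it holds for almost every $\mathbf x$.

#### 2.1.2 Matrices and Vectors

Matrices carry the trace inner product and the Frobenius norm. Let $\pi$ be the orthogonal projection onto $\mathcal L$, and put

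$$S=\mathbf x'\mathbf x,\qquad T=F(\mathbf x)=\pi(S).$$

The differential of $F$ at $\mathbf x$ is $2R_{\mathbf x}^*$, where the star denotes the adjoint.

Let $\Gamma_{\mathbf x}=R_{\mathbf x}^*R_{\mathbf x}$. This is the operator in the score matching equations of Forbes and Lauritzen (2015). Write $\lambda_1(\mathbf x)\le\dots\le\lambda_m(\mathbf x)$ for the square roots of its eigenvalues, and set $\lambda_{m+1}=\infty$. Adding rows to $\mathbf x$ cannot decrease any $\lambda_i$.

We write $(\mathbf z;\mathbf w)$ for stacked matrices and $[\,\cdot\,]^0$ for padding with zeros to dimension $v$.

### 2.2 The Idea of Unbiased Estimation on an Arbitrary Graph

**Condition 1** *The rows of $\mathbf x$ are i.i.d. $\mathcal N(\mathbf 0,K^{-1})$, where $K\in\mathcal L$ is positive definite and unknown, and $G$ is known.*

The density of $\mathbf x$ is proportional to $\exp(-\langle K,T\rangle/2)$, and $K$ ranges over an open subset of $\mathcal L$. Hence $T$ is complete and sufficient for $K$. Since $\|\mathbf x\|^2=\operatorname{tr}T$, the matrix $M=\mathbb E(S\mid T)$ is finite. By sufficiency it does not depend on $K$. When it is invertible, define

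$$\hat{\boldsymbol\beta}=M^{-1}\mathbf x'\boldsymbol y. \tag{2}$$

Conditioning on a sufficient statistic of the covariates was used for variable selection by Huang and Janson (2020).

We call an estimator *unbiased* if it is integrable with mean $\boldsymbol\beta$ for all $\boldsymbol\beta$ and $K$. We call it *conditionally unbiased* if its conditional law given $T$ almost surely has mean $\boldsymbol\beta$. The second property gives the first when the estimator is integrable.

**Lemma 1** *Assume Condition 1 and normal errors with a fixed $\sigma^2$. Let $\tilde{\boldsymbol\beta}$ be any unbiased estimator. At $\boldsymbol\beta=\mathbf 0$, for every $K$, the matrix $\tilde{\boldsymbol\beta}\boldsymbol y'\mathbf x$ is integrable and*

$$\mathbb E(\tilde{\boldsymbol\beta}\boldsymbol y'\mathbf x\mid T)=\sigma^2I. \tag{3}$$

*Proof.* Let $p_{K,\boldsymbol\beta}$ be the density of $(\mathbf x,\boldsymbol y)$, and put $u=\|\mathbf x'\boldsymbol y\|_\infty/\sigma^2$. For $\|\boldsymbol\beta\|_1\le\rho$,

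$$\|\nabla_{\boldsymbol\beta}\,p_{K,\boldsymbol\beta}\|\le C(u+\operatorname{tr}S)e^{\rho u}p_{K,\mathbf 0}.$$

With $\boldsymbol e_l$ the coordinate vectors, there is also a $c>0$ such that

$$\sum_{l,\pm}p_{K/2,\,\pm2\rho\boldsymbol e_l}\ge c\exp\left\{2\rho u+\tfrac14\operatorname{tr}(KS)-2\rho^2\sigma^{-2}\operatorname{tr}S\right\}p_{K,\mathbf 0}.$$

For small $\rho>0$, a multiple of this sum dominates the gradient. The estimator is integrable against each summand, so we may differentiate $\mathbb E\tilde{\boldsymbol\beta}=\boldsymbol\beta$ under the integral at $\mathbf 0$. This gives integrability and $\mathbb E(\tilde{\boldsymbol\beta}\boldsymbol y'\mathbf x)=\sigma^2I$ for every $K$. At $\boldsymbol\beta=\mathbf 0$, the statistic $T$ is complete and sufficient for the law of $(\mathbf x,\boldsymbol y)$, and (3) follows. ∎

**Theorem 1** *Assume Condition 1.*

*(a) If $n<r$ and the errors are normal, there is no unbiased estimator of $\boldsymbol\beta$, even when $\sigma^2$ is known.*

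*(b) If $n>r$, then $M$ is almost surely positive definite and $\hat{\boldsymbol\beta}$ is conditionally unbiased.*

*(c) If $n>r$ and the errors are normal, every unbiased $\tilde{\boldsymbol\beta}$ satisfies, at $\boldsymbol\beta=\mathbf 0$ and for each $\boldsymbol a\in\mathbb R^v$,*

$$\mathbb E\{(\boldsymbol a'\tilde{\boldsymbol\beta})^2\mid T\}\ge\mathbb E\{(\boldsymbol a'\hat{\boldsymbol\beta})^2\mid T\}=\sigma^2\boldsymbol a'M^{-1}\boldsymbol a.$$

*Proof.* (a) The differential of $F$ has rank less than $m$ everywhere. By the Jacobian criterion for algebraic dependence, some nonzero polynomial $f$ on $\mathcal L$ satisfies $f\circ F\equiv0$. Choose one of least degree. Differentiating gives $\mathbf x\nabla f(T)=0$. (Normal vectors to the image of an edge map are used similarly by Connelly, 2005.)

By minimality, $(\nabla f)\circ F$ is not identically zero, so $\nabla f(T)\ne0$ almost surely. But multiplying (3) on the right by $\nabla f(T)$ gives $0=\sigma^2\nabla f(T)$, a contradiction.

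(b) Let $\boldsymbol z'$ be the last row of $\mathbf x$, and let $\mathbf x_-$ consist of the other rows. Since $n-1\ge r$, the map $\mathbf x_-\mapsto F(\mathbf x_-)$ is a submersion outside a null set. Thus $F(\mathbf x_-)$ has a Lebesgue density on $\mathcal L$.

Now $T=F(\mathbf x_-)+\pi(\boldsymbol z\boldsymbol z')$ with $\mathbf x_-$ independent of $\boldsymbol z$, so $(T,\boldsymbol z)$ has a joint density. The law of $\boldsymbol z$ given $T$ therefore has a density almost surely, and $M\succeq\mathbb E(\boldsymbol z\boldsymbol z'\mid T)\succ0$. Given $T$, the matrix $\mathbf x$ is bounded, and

$$\mathbb E(\hat{\boldsymbol\beta}\mid T)=M^{-1}\mathbb E(S\mid T)\boldsymbol\beta=\boldsymbol\beta.$$

(c) The equality follows from (2). By (3), $\mathbb E\{(\boldsymbol a'\tilde{\boldsymbol\beta})(\boldsymbol a'\hat{\boldsymbol\beta})\mid T\}$ also equals $\sigma^2\boldsymbol a'M^{-1}\boldsymbol a$. Apply the Cauchy–Schwarz inequality. ∎

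**Remark 1** For a decomposable graph, $r$ is the largest clique size (Blekherman & Sinn, 2019, Theorem 1.12), and for $n>r$ the estimator (2) is the GLSE. Indeed, the GLSE is $J\mathbf x'\boldsymbol y$, where

$$J=\sum_{\text{cliques }C}[S_{CC}^{-1}]^0-\sum_{\text{separators }B}[S_{BB}^{-1}]^0$$

is a function of $T$. The diagonal entries of these inverses are multiples of inverse chi-squared variables with at least two degrees of freedom. Hence $\|S_{CC}^{-1}\mathbf x_C'\|$ and $\|S_{BB}^{-1}\mathbf x_B'\|$ have all moments of order less than two, and $JS$ is integrable. Unbiasedness of the GLSE says that $\mathbb E(JS)=I$ for all $K$. Completeness then gives $JM=I$.

**Remark 2** Aldahmani and Dai do not assume normality, and their argument can be combined with ours. Let $A,B,C$ partition $V$, with

$$\mathbb E(\mathbf x_C\mid\mathbf x_{A\cup B})=\mathbf x_B\mathbf r_{BC},\qquad \mathbb E(\mathbf x_A\mid\mathbf x_{B\cup C})=\mathbf x_B\mathbf r_{BA}.$$

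For $U=A\cup B$, $B\cup C$ and $B$, let $Q_U$ be a function of $\mathbf x_U$ with $\mathbb E(Q_U\mathbf x_U)=I$, and suppose that $Q_U$ and $Q_U\mathbf x$ are integrable. The three estimators $Q_U\boldsymbol y$ are biased only in the coordinates $B$, by $\mathbf r_{BC}\boldsymbol\beta_C$, by $\mathbf r_{BA}\boldsymbol\beta_A$ and by their sum, respectively. Thus $[Q_{A\cup B}\boldsymbol y]^0+[Q_{B\cup C}\boldsymbol y]^0-[Q_B\boldsymbol y]^0$ is unbiased. One may use least squares on a non-normal complete piece and (2) on a Gaussian non-decomposable piece.

#### 2.2.1 Unconditional Unbiasedness

Theorem 1(b) leaves open whether $\hat{\boldsymbol\beta}$ has a mean, since $M$ may be nearly singular. The next condition guarantees that it does. Simpler forms are given in Section 3.

**Condition 2** *For some positive integers $q$ and $j$, we have $n>n_0+4L$, where*

$$n_0=(q+j)\lceil r/q\rceil,\qquad L=q\binom{q+j}{j}m^{1/j}. \tag{4}$$

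**Theorem 2** *Under Conditions 1 and 2, for all $\boldsymbol\beta$ and $K$,*

$$\mathbb E\|\hat{\boldsymbol\beta}\|^2<\infty\qquad\text{and}\qquad\mathbb E(\hat{\boldsymbol\beta})=\mathbb E(\hat{\boldsymbol\beta}\mid T)=\boldsymbol\beta.$$

The proof uses the following estimate, which is proved in Section 2.2.2.

**Proposition 1** *Let $q,j$ be positive integers, define $n_0$ and $L$ by (4), and let $n\ge n_0$. There is a constant $C=C(G,n,q,j)$ such that, for all sufficiently small $\varepsilon>0$,*

$$\operatorname{vol}\{\mathbf x\in[-1,1]^{n\times v}:\lambda_1(\mathbf x)\le\varepsilon\}\le C\varepsilon^{(n-n_0+1)/L}.$$

*Proof of Theorem 2.* Apply Proposition 1 with $n-1$ rows. The exponent exceeds $4$, so $\lambda_1^{-4}$ is integrable on $[-1,1]^{(n-1)\times v}$. By homogeneity, its integral over $[-a,a]^{(n-1)\times v}$ grows polynomially in $a$. With $\mathbf x_-$ and $\boldsymbol z$ as above, it follows that

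$$\mathbb E\,\lambda_1(\mathbf x_-)^{-4}<\infty\quad\text{for every }K. \tag{5}$$

We first construct an auxiliary unbiased estimator by Gaussian integration by parts (Stein, 1981). The vector field is the usual one from Malliavin calculus (Nualart, 2006, Chapter 2). Write $R$, $\Gamma$ and $\lambda_1$ for their values at $\mathbf x_-$. For $W\in\mathcal L$ and $\delta\ge0$, put

$$\Gamma_\delta=\Gamma+\delta I,\qquad Z_{W,\delta}(\mathbf x_-)=R\Gamma_\delta^{-1}W.$$

The derivative $\dot R$ of $R$ with respect to one entry of $\mathbf x_-$ has operator norm at most $1$. The corresponding derivative of $Z_{W,\delta}$ is

$$\dot R\Gamma_\delta^{-1}W-R\Gamma_\delta^{-1}(\dot R^*R+R^*\dot R)\Gamma_\delta^{-1}W,$$

which has norm at most $3\|W\|/(\lambda_1^2+\delta)$. For $\delta>0$, the field and its first derivatives are bounded. The gradient of the log density of $\mathbf x_-$ is $-RK$, so

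$$\mathbb E\operatorname{div}Z_{W,\delta}=\mathbb E\langle Z_{W,\delta},RK\rangle=\mathbb E\langle\Gamma\Gamma_\delta^{-1}W,K\rangle.$$

Define $\tilde K(\mathbf x_-)\in\mathcal L$ by $\langle W,\tilde K\rangle=\operatorname{div}Z_{W,0}$ for all $W$. Letting $\delta\downarrow0$, dominated convergence and (5) give $\mathbb E\tilde K=K$. The same derivative bound gives $\mathbb E\|\tilde K\|^2<\infty$. The last observation is independent of $\mathbf x_-$, and $\mathbb E(\boldsymbol zy_n)=K^{-1}\boldsymbol\beta$. Hence

$$\tilde{\boldsymbol\beta}=\tilde K\boldsymbol zy_n \tag{6}$$

is unbiased with finite variance.

The matrix $M$ does not depend on the error law. Applying Theorem 1(c) to (6) under normal errors therefore shows that $\mathbb E\operatorname{tr}M^{-1}<\infty$ for every $K$. For the original error law,

$$\mathbb E(\|\hat{\boldsymbol\beta}\|^2\mid T)\le(\sigma^2+\|\boldsymbol\beta\|^2\operatorname{tr}T)\,\mathbb E(\|M^{-1}\mathbf x'\|^2\mid T)=(\sigma^2+\|\boldsymbol\beta\|^2\operatorname{tr}T)\operatorname{tr}M^{-1}.$$

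The density of $\mathbf x$ at $K$, multiplied by $\operatorname{tr}T$, is bounded by a multiple of the density at $K/2$. So the right side is integrable, and Theorem 1(b) completes the proof. ∎

#### 2.2.2 The Smallest Singular Value

We first show that $\lambda_1$ is at least of order $t^L$ on most of any box of side $t$ in a fixed cube. We then show that each further row contributes a factor of order $t$ to the volume in Proposition 1.

For $0<t\le1$, a *$t$-box* is a product of subintervals of $[-2,2]$, each of length at least $t$. The *full cube* is the product of copies of $[-2,2]$.

For nonnegative random variables, write $X\gtrsim Y$ if for every $\delta>0$ there is a $c>0$ with $\mathbb P(X<cY)\le\delta$. The constant may depend on $\delta$, $G$, the dimensions and the integer parameters. It may not depend on $t$, the boxes, or the fixed polynomial or matrix in the statement. Finitely many such relations can be chained and multiplied.

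The first lemma is a weak form of the multivariate Remez inequality (Brudnyi & Ganzburg, 1973).

**Lemma 2** *If $f$ is a polynomial of degree at most $D$ and $\mathbf w$ is uniform on a $t$-box, then $|f(\mathbf w)|\gtrsim t^D\sup|f|$, where the supremum is over the full cube.*

*Proof.* Map the box affinely onto $[0,1]^N$. The full cube is mapped into $[-4/t,4/t]^N$. By equivalence of norms on polynomials of degree at most $D$, we get $\sup|f|\le Ct^{-D}\sup_{\rm box}|f|$.

It remains to show that $\operatorname{vol}\{|f|\le c\}\to0$ as $c\to0$, uniformly over such polynomials with supremum $1$ on $[0,1]^N$. If this failed, a convergent subsequence would give a nonzero polynomial vanishing on a set of positive volume. ∎

The next lemma bounds the loss from confining one block of rows to a small box.

**Lemma 3** *Let $\mathbf z$ be a fixed matrix with $v$ columns and entries in $[-2,2]$. Let $\mathbf w$ and $\bar{\mathbf w}$ be $b\times v$ matrices, uniform on a $t$-box and on the full cube respectively. Take integers $0\le d\le m$, $k\ge0$ and $\Delta\ge1$ with $k+\Delta\le m$, and put $\eta=\min\{1,\lambda_{d+1}(\mathbf z)\}$. Then*

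$$\lambda_{k+\Delta}(\mathbf z;\mathbf w)\gtrsim\eta\,t^{d/\Delta}\,\lambda_{k+1}(\mathbf z;\bar{\mathbf w}).$$

*Proof.* Let $\kappa\ge1$ be a constant, depending only on the dimensions, that bounds the operator norm of $R=R_{(\mathbf z;\mathbf w)}$ on the full cube. The case $\eta=0$ is trivial. If $k+\Delta>d$, the left side is at least $\eta$ and the right side is at most $\kappa\eta$. So assume $\eta>0$ and $k+\Delta\le d$.

Let $\mathcal L_0$ be spanned by orthonormal eigenvectors for the $d$ smallest eigenvalues of $\Gamma_{\mathbf z}$. This space does not depend on $\mathbf w$. Let $\mu_1(\mathbf w)\le\dots\le\mu_d(\mathbf w)$ be the singular values of $R$ restricted to $\mathcal L_0$.

Write $W=W_0+W_1$ with $W_0\in\mathcal L_0$ and $W_1\perp\mathcal L_0$. Then $\eta\|W_1\|\le\|R_{\mathbf z}W\|\le\|RW\|$ and $\|RW_0\|\le\|RW\|+\kappa\|W_1\|$. Hence

$$\|RW_0\|^2+\kappa^2\|W_1\|^2\le5\kappa^2\eta^{-2}\|RW\|^2.$$

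The $d$ smallest eigenvalues of the quadratic form on the left are the $\mu_i(\mathbf w)^2$. The min–max principle gives, throughout the full cube,

$$\lambda_i(\mathbf z;\mathbf w)\le\mu_i(\mathbf w)\le3\kappa\eta^{-1}\lambda_i(\mathbf z;\mathbf w),\qquad i\le d. \tag{7}$$

For $0\le l\le d$, put $P_l=\prod_{i=l+1}^d\mu_i$, and let $a_l$ be its supremum over the full cube. The elementary symmetric function of order $d-l$ in $\mu_1^2,\dots,\mu_d^2$ lies between $P_l^2$ and $2^dP_l^2$. It is a sum of principal minors of the restricted Gram matrix, so it is a polynomial in $\mathbf w$ of degree at most $2d$. Lemma 2 gives

$$P_k(\mathbf w)\gtrsim t^da_k,\qquad P_{k+\Delta}(\bar{\mathbf w})\gtrsim a_{k+\Delta}.$$

If $a_{k+\Delta}=0$, then $\mu_{k+1}(\bar{\mathbf w})=0$ and the claim follows from (7). Otherwise,

$$\begin{aligned}
\mu_{k+\Delta}(\mathbf w)^\Delta a_{k+\Delta}&\ge P_k(\mathbf w)\gtrsim t^da_k\ge t^dP_k(\bar{\mathbf w})\\
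&\ge t^d\mu_{k+1}(\bar{\mathbf w})^\Delta P_{k+\Delta}(\bar{\mathbf w})\gtrsim t^d\mu_{k+1}(\bar{\mathbf w})^\Delta a_{k+\Delta}.
\end{aligned}$$

Cancel $a_{k+\Delta}$, take $\Delta$th roots and apply (7). ∎

**Lemma 4** *If $n\ge n_0$ and $\mathbf x$ is uniform on a $t$-box in $\mathbb R^{n\times v}$, then $\lambda_1(\mathbf x)\gtrsim t^L$.*

*Proof.* Put $b=\lceil r/q\rceil$ and $H=m^{1/j}$. For $0\le h\le j$ and $0\le i\le q$, say that a random matrix has *type $(h,i)$* if it consists of $q+h$ independent blocks of $b$ rows, of which $q-i$ are uniform on the full cube and the other $h+i$ are uniform on $t$-boxes.

Set $d(0,i)=m$. For $h\ge1$, set

$$\Delta_h=\left\lceil\frac{m}{qH^h}\right\rceil,\qquad d(h,i)=i(\Delta_h-1)<\frac m{H^h}.$$

Finally, put

$$\ell(h,i)=qH\left\{\binom{h+i}{h}-1\right\}.$$

We prove by induction on $h+i$ that every matrix of type $(h,i)$ satisfies

$$\lambda_{d(h,i)+1}\gtrsim t^{\ell(h,i)}. \tag{8}$$

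If $h=0$, the left side is infinite. If $h\ge1$ and $i=0$, then $d(h,0)=0$ and $qb\ge r$ rows are uniform on the full cube. These rows have a fixed distribution under which $\lambda_1>0$ almost surely, so $\lambda_1\gtrsim1$.

Now let $h,i\ge1$. Let $\mathbf w$ be one of the $h+i$ blocks drawn from $t$-boxes, and let $\mathbf z$ consist of all the other blocks. Then $\mathbf z$ has type $(h-1,i)$. If $\bar{\mathbf w}$ is an independent block, uniform on the full cube, then $(\mathbf z;\bar{\mathbf w})$ has type $(h,i-1)$. Apply Lemma 3 conditionally on $\mathbf z$, with

$$d=d(h-1,i),\qquad k=d(h,i-1),\qquad\Delta=\Delta_h.$$

Here $k+\Delta=d(h,i)+1\le m$. Also $d\le m/H^{h-1}$, so $d/\Delta\le qH$. The induction hypothesis gives

$$\lambda_{d(h,i)+1}(\mathbf z;\mathbf w)\gtrsim t^{\ell(h-1,i)}\,t^{qH}\,t^{\ell(h,i-1)}=t^{\ell(h,i)},$$

where the equality is Pascal's identity. This proves (8).

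The first $n_0$ rows of $\mathbf x$ have type $(j,q)$. Since $d(j,q)=0$ and $\ell(j,q)\le L$, the lemma follows. ∎

The last step bounds a volume by the volumes of its coordinate projections, in the manner of Davenport (1951).

*Proof of Proposition 1.* Let $E_n$ be the set in the statement. By Lemma 4 there is a $c>0$ such that $\lambda_1<ct^L$ on at most half of any $t$-box with at least $n_0$ rows. For small $\varepsilon$, put $t=(2\varepsilon/c)^{1/L}\le1$, and let $\mathbf g$ be uniform on $[0,t]^{n\times v}$. For each $\mathbf x\in E_n$, the matrix $\mathbf x+\mathbf g$ lies outside $E_n$ with probability at least $1/2$. Thus

$$\tfrac12\operatorname{vol}E_n\le\mathbb E\int_{\mathbb R^{n\times v}}|1_{E_n}(\mathbf x+\mathbf g)-1_{E_n}(\mathbf x)|\,d\mathbf x. \tag{9}$$

Split the translation by $\mathbf g$ into $nv$ translations along coordinate axes. On a line parallel to an axis, $\det(\Gamma_{\mathbf x}-\varepsilon^2I)$ is a polynomial of degree at most $2m$. If it vanishes identically, then $\lambda_1\le\varepsilon$ on the whole line. Otherwise $\lambda_1=\varepsilon$ at no more than $2m$ points. In both cases, the intersection of $E_n$ with the line has at most $2m+2$ boundary points. Translating it by at most $t$ changes its indicator on a set of length at most $(2m+2)t$.

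Only one row varies along the line. The line can meet $E_n$ only if the other $n-1$ rows form a matrix in $E_{n-1}$ and the other $v-1$ entries of the varying row lie in $[-1,1]$. So (9) gives

$$\operatorname{vol}E_n\le nv(2m+2)2^v\,t\operatorname{vol}E_{n-1},\qquad n\ge n_0.$$

Iterating down to $E_{n_0-1}$ gives $\operatorname{vol}E_n\le Ct^{n-n_0+1}$, as required. ∎

### 2.3 Graphical Model Selection

Aldahmani and Dai (2015) also propose choosing the graph from the data. The next result shows that exact unbiasedness cannot survive this step, even over very sparse graphs.

**Proposition 2** *Suppose that $n<v$ and the errors are normal. No estimator is unbiased simultaneously in the Gaussian models of all graphs of maximum degree at most two.*

*Proof.* Suppose that $\tilde{\boldsymbol\beta}$ is such an estimator, and work at $\boldsymbol\beta=\mathbf 0$ and $K=I$. Let $U=\{1,\dots,n+1\}$. Let $\boldsymbol u$ be the first column of the adjugate of $S_{UU}$, padded with zeros. Since $S_{UU}$ is singular, $\mathbf x\boldsymbol u=\mathbf 0$. Also $u_1>0$ almost surely, because it is a principal minor of order $n$.

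Consider a monomial $f$ in the entries of $S$ that occurs in $\boldsymbol u$. It uses each index at most once as a row and once as a column. It is therefore a function of the statistic $T$ for some graph of maximum degree at most two. Lemma 1 for that graph gives $\mathbb E(f\tilde{\boldsymbol\beta}\boldsymbol y'\mathbf x)=\sigma^2\mathbb E(f)I$. The product is integrable because $|f|p_{I,\mathbf 0}\le Cp_{I/2,\mathbf 0}$. Summing over the monomials,

$$\mathbf 0=\mathbb E(\tilde{\boldsymbol\beta}\boldsymbol y'\mathbf x\boldsymbol u)=\sigma^2\mathbb E\boldsymbol u,$$

which contradicts $\mathbb Eu_1>0$. ∎

Every graph of maximum degree at most two lies in a decomposable graph with cliques of size at most three. The conclusion therefore holds for that class too.

## 3. Results

### 3.1 Explicit Sample Sizes

Let $n^*(G)$ be the smallest $n$ for which an unbiased estimator exists under Condition 1 with normal errors. Logarithms are natural.

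**Corollary 1** *Under Condition 1, $\hat{\boldsymbol\beta}$ is unbiased with finite variance if, for some integer $k\ge1$,*

$$n\ge\left(1+\frac1k\right)r+(12k)^2\exp\left\{2\sqrt{\log(12k)\log m}\right\}. \tag{10}$$

*The same holds if $n\ge(r+11)(\log m+2)$. Along any sequence of graphs with $\log r/\sqrt{\log v}\to\infty$,*

$$n^*(G)/r(G)\to1.$$

*Proof.* Take $q=jk$ in (4). Then $n_0<(1+1/k)r+j(k+1)$ and $\binom{q+j}{j}\le\{e(k+1)\}^j$. Hence

$$n_0+4L-\left(1+\frac1k\right)r<5je^j(k+1)^{j+1}m^{1/j}\le(12k)^{j+1}m^{1/j}.$$

For $j=\lceil\sqrt{\log m/\log(12k)}\rceil$, the right side is at most the last term of (10). So (10) implies Condition 2.

For the second bound, take $q=1$ and $j=\lceil\log m\rceil$. Then $n_0+4L\le(j+1)(r+4e)<(r+11)(\log m+2)$.

Finally, $n^*\ge r$ by Theorem 1(a). Along the given sequence, the last term of (10) is $o(r)$ for each fixed $k$, because $m\le v^2$. Thus $\limsup n^*/r\le1+1/k$ for every $k$. ∎

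The limit applies in particular when $v\to\infty$ and $r\ge v^\gamma$ for some fixed $\gamma>0$. No assumption is made on the degrees or cycles of the graph, or on the condition number of $K$.

### 3.2 Examples

*Planar graphs.* These have $r\le4$ (Gross & Sullivant, 2018, proof of Corollary 3.11) and $m\le4v$. Under Condition 1, five observations give conditional unbiasedness, and $O(\log v)$ observations give unbiasedness with finite variance. The GLSE on a decomposable cover can need more than $\sqrt v$ observations, since the square grid has treewidth $\sqrt v$.

*Graphs with no vertex of small degree.* Let $s\ge3$. Take as vertices the ordered pairs $(a,b)$ of distinct elements of $\{1,\dots,s\}$, and give $(a,b)$ the colour $a$. For each pair of colours $\{a,b\}$, add a path from $(a,b)$ to $(b,a)$ that alternates between the two colours and visits all their vertices. The graph has $v=s(s-1)$ vertices and is regular of degree $2s-3$.

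Here $r=s$. Injectivity of $R_{\mathbf x}$ requires $nv\ge m=(s-\tfrac12)v$, so $r\ge s$. For the reverse inequality we use the acyclic colouring idea of Gross and Sullivant (2018). Let the $s$ rows of $\mathbf x$ be the indicators of the colours. The equation $\mathbf xW=0$ forces $W$ to have zero diagonal. On each two-coloured path, it also forces the entries of $W$ at every vertex to sum to zero. Starting from an endpoint, all these entries vanish, so $W=0$.

Every decomposable cover has a vertex whose neighbours form a complete set, and hence has a clique of size at least $2s-2$. The GLSE condition therefore requires $n\ge2s-1$. So does the integrability of the least squares regression on one covariate and its neighbours. In contrast, $s+1$ observations give conditional unbiasedness, and Corollary 1 gives $n^*=(1+o(1))s$.

## 4. Discussion

Replacing $\mathbf x'\mathbf x$ by its conditional expectation given $T$ extends the Gaussian GLSE to every known graph. Conditional unbiasedness holds from $r+1$ observations. With normal errors, the threshold for unconditional unbiasedness is at least $r$, and it is asymptotic to $r$ when $\log r/\sqrt{\log v}\to\infty$.

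We have not determined $n^*(G)$ exactly, and we do not claim that the remainder in (10) is optimal. Its constants are large, so the bound is mainly of asymptotic interest. We also have no closed form for $M$ on a general graph, although the unbiased estimator (6) needs only differentiation and linear algebra. Finally, Theorem 2 shows that the variance is finite but gives no useful numerical bound on it.
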